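# A Quadratic Price for Wiehagen's Thesis: Random Enumerations for Finite Binary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiehagen's Thesis says that whatever can be learned can be learned by enumeration. We determine the cost of this normal form for probabilistic learners of finite classes of $\{0,1\}$-valued functions. The examples may arrive in any order that does not depend on the learner's coins.

If some learner makes at most $d$ mistakes in expectation on such a class, then Gold's rule "output the first consistent function" makes $O(d^2)$ mind changes in expectation along a suitable random list. The list may contain functions outside the class, and the size of the class plays no role. The square is necessary. There are finite classes which a consistent set-driven learner learns with $O(d)$ expected mind changes, while every consistent set-driven enumeration learner needs $\Omega(d^2)$, even with padding and an arbitrary refutation rule. It follows that posterior sampling under the best prior makes $\Theta(d^2)$ expected mistakes in the worst case over finite classes of Littlestone dimension $d$.

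For infinite classes and lists indexed by $\mathbb N$, no polynomial bound holds. Nevertheless, every uniformly computable binary class of finite Littlestone dimension has a *computable* list along which Gold's rule makes boundedly many mistakes.

**Keywords and phrases** Inductive Inference, Wiehagen's Thesis, Probabilistic Learning, Mind Changes, Littlestone Dimension

## 1 Introduction

A learner in inductive inference sees more and more values of an unknown function and keeps a conjecture about the whole function. The oldest strategy for this task is Gold's *identification by enumeration* [12]: fix a list of functions and always conjecture the first one that agrees with the data.

The choice of the list matters. Suppose the target is one of $c_1,\dots,c_N$, where $c_a$ is $1$ at $a$ and $0$ elsewhere. Along the list $c_1,\dots,c_N$ the learner may change its mind $N-1$ times. Shuffling the list brings the expectation down to about $\ln N$. Putting the zero function in front, although it is not a possible target, leaves a single mind change.

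Wiehagen [21] proposed that enumeration is universal: under any learning criterion, a learnable class should be learnable enumeratively with respect to a suitable numbering. Kötzing [14] made this precise and proved it for full-information and iterative learners under all pseudo-semantic restrictions. In his definition a learner moves forward through a list of programs, and may leave a program for any reason. His proof for full information simulates the given learner and uses padding to find a later copy of each conjecture. It adds no mind changes.

This proof uses the history of the learning process. In [14] the arguments arrive in increasing order, so the history is determined by the data. When they arrive in arbitrary order, Gold's rule has a property that the simulation lacks: whether a conjecture is refuted depends only on *which* facts are known. Learners that depend only on the set of data are called *set-driven*. We ask how much efficiency is lost by enumerating in this way, when the list may be both enlarged and shuffled.

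For finite classes of binary functions the loss is quadratic. Theorem 3 gives classes that a consistent set-driven probabilistic learner handles with $8n$ expected mind changes, while every such learner that works by enumeration needs $n^2/3$. Enumeration is meant here in the liberal sense of [14]. So the thesis fails for this criterion by more than any constant factor. Conversely, Theorem 7 shows that on every finite class of Littlestone dimension $d$, Gold's original rule makes at most $450d^2$ expected mind changes along a suitable random list. The strict and the liberal reading of "enumeration" therefore have the same worst-case price (Corollary 11). Bayesian posterior sampling has this price too (Corollary 12).

Infinite classes behave differently. For lists indexed by $\mathbb N$, the price can be exponential even with randomization (Theorem 6). Here the natural question is Wiehagen's, whether a good numbering can be *constructed*. Theorem 13 and Corollary 18 show that it can, for all uniformly computable binary classes with a finite mistake bound. The bound in Theorem 13 is doubly exponential in a polynomial of the mistake bound of a given computable learner, and we do not claim that it is optimal.

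Bounds logarithmic in the size of the class, or in the index of the target, are classical. They are due to Bārzdiņš and Freivalds for voting and to Podnieks for probabilistic strategies (see [10]), and to Maass [18] for random consistent conjectures. Littlestone [16] found the optimal mistake bound of unrestricted deterministic learners. Learners that stay inside the class admit no bound in terms of his dimension alone, even with randomization; see Chase and Mehalel [5]. Fixed orders on an enlarged class underlie the order compression schemes of Darnstädt et al. [6]. Lu [17] characterizes learning with finitely many mistakes by an order on finite samples, without a uniform bound.

Our upper bound uses the good sets of Malliaris and Shelah [19]. Related devices in private learning are the irreducible classes of Ghazi et al. [11] and the ranked predictors of Moran and Yan [20], who also extract good subsets. The usual extraction loses a factor $d^{\Theta(d)}$. We rank functions by means of a noise-tolerant learner, which reduces the loss to $2^{O(d)}$ and makes our two bounds meet.

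## 2 Mathematical Preliminaries

Let $X$ be a finite or countable set of arguments. All functions to be learned or conjectured map $X$ to $\{0,1\}$, and a *class* is a nonempty set of such functions. An *example* is a pair $(x,y)\in X\times\{0,1\}$. A function $f$ is *consistent* with a set or sequence of examples iff $f(x)=y$ for each of them. A *sample for* a class $\mathcal S$ is a finite set of examples consistent with some member of $\mathcal S$. A *data sequence for* $\mathcal S$ is a finite sequence with this property. We write $\sigma[i]$ for the first $i$ terms of $\sigma$, and $\emptyset$ for the empty sequence. A sequence $f_0,f_1,\dots$ is *uniformly computable* iff $(i,x)\mapsto f_i(x)$ is computable.

The *Littlestone dimension* is defined recursively. We have $\operatorname{Ldim}(\mathcal A)\ge0$ iff $\mathcal A$ is nonempty. We have $\operatorname{Ldim}(\mathcal A)\ge g+1$ iff, for some $x$, both sets $\{f\in\mathcal A\mid f(x)=y\}$, $y\in\{0,1\}$, have dimension at least $g$.

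We use two facts from probability. First, among finitely many independent exponential variables, each is the smallest with probability proportional to its rate. Second, let $E$ be an event in a product of $k$ finite probability spaces, and let $\omega,\omega'$ be independent random points. A *mixture* takes each coordinate from $\omega$ or from $\omega'$. Applying Cauchy–Schwarz once per coordinate gives the *box inequality* (compare [9]):

$$\Pr[\text{all }2^k\text{ mixtures lie in }E]\ \ge\ \Pr[E]^{2^k}.$$

### 2.1 Learning Criteria

A *learner* $h$ maps finite sequences of examples to *conjectures*. A conjecture is a name of a function, and a function may have many names. We write $h(\sigma)(x)$ for the value of the named function. Computability is required only in Section 4.1, so our lower bounds apply to noncomputable learners as well.

The learner makes a *mistake* on the term $(x,y)$ following $\sigma[i]$ iff $h(\sigma[i])(x)\ne y$. It makes a *mind change* iff $h(\sigma[i])\neq h(\sigma[i+1])$. It is *consistent* iff $h(\sigma)$ is consistent with $\sigma$, and *set-driven* iff $h(\sigma)$ depends only on the set of terms of $\sigma$. Both properties are required only on data sequences for the class at hand. Every mistake of a consistent learner forces a mind change. If such a learner sees all arguments and changes its mind finitely often, it converges to a name of the target.

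A *probabilistic learner* is a randomly drawn learner. It has a property, such as consistency, iff every outcome has it. It makes *at most $b$ expected mistakes* (or *mind changes*) on $\mathcal S$ iff the expectation is at most $b$ on every fixed data sequence for $\mathcal S$.

▶ **Fact 1** ([16]; for the last item see also [4])**.**

1. *If $\operatorname{Ldim}(\mathcal A)\ge g$, then for every learner and every $\sigma$ one can append to $\sigma$ a sequence of $g$ examples, consistent with one member of $\mathcal A$, on each of which the learner makes a mistake.*
2. *If $\operatorname{Ldim}(\mathcal S)\le d$, some learner makes at most $d$ mistakes on $\mathcal S$.*
3. *If a probabilistic learner makes at most $b$ expected mistakes on $\mathcal S$, then $\operatorname{Ldim}(\mathcal S)\le2b$.*

## 3 Learning by Enumeration and Its Limits

We need two notions of enumeration. The first adapts [14, Definition 2] to our setting, and the second is Gold's.

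▶ **Definition 2.** A learner $h$ for $\mathcal S$ *learns by enumeration* iff there are pairwise different conjectures $e(0),e(1),\dots$ and an $\mathbb N$-valued function $r$ such that, on data sequences for $\mathcal S$, we have $h(\sigma)=e(r(\sigma))$ and $r$ does not decrease when $\sigma$ is extended.

A *list for* $\mathcal S$ is a finite or $\mathbb N$-indexed sequence of functions that includes all members of $\mathcal S$. *Gold's learner* along the list conjectures the first entry consistent with the data.

▶ Remark. Gold's learner is consistent, is set-driven and learns by enumeration. Its mind changes are exactly its mistakes.

For any consistent set-driven learner that learns by enumeration, $r$ is a function of the sample. For samples $D,D'$ for $\mathcal S$ it satisfies the following.

- **(E1)** If $D\subseteq D'$, then $r(D)\le r(D')$.
- **(E2)** If $(x,1)\in D$ and $(x,0)\in D'$ for some $x$, then $r(D)\ne r(D')$.

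Our lower bounds use only these two properties.

▶ **Theorem 3.** *For every $n\ge1$ there is a class $\mathcal S_n$ on a finite set of arguments with the following properties.*

1. *Some consistent set-driven probabilistic learner makes at most $8n$ expected mind changes on $\mathcal S_n$.*
2. *Every consistent set-driven probabilistic learner that learns by enumeration makes at least $n^2/3$ expected mind changes on some data sequence for $\mathcal S_n$.*

We first define the class. Let $N=n2^n$, and let $q$ be a prime that is sufficiently large in terms of $n$. All subspaces below are linear subspaces of $\mathbb F_q^{8n}$. An argument is a nonempty set $G$ of at most $N$ subspaces, each of dimension between $3n$ and $4n$, any two of which intersect trivially. The class $\mathcal S_n$ consists of the functions $c_A$, for subspaces $A$ with $\dim A\le4n$, where

$$c_A(G)=1\iff\text{some member of }G\text{ is contained in }A.$$

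**Proof of Theorem 3, (1).** Let $\dim T\ge3n$ and let $G$ be an argument. Then

$$\text{at most one }U\in G\text{ satisfies }\dim(T+U)\le4n.\tag{1}$$

Indeed, such a $U$ meets $T$ in dimension at least $\dim T-n$. Two of them would meet each other in dimension at least $\dim T-2n>0$.

Give each subspace $T$ the weight $w(T)=2^{-\dim T}$ and an independent exponential variable $\xi_T$ of rate $w(T)$. As long as all labels are $0$, conjecture the zero function. For any other sample $D$, form all sums $T$ obtained by selecting one member of each $G$ with $(G,1)\in D$. Let the *pool* $P$ consist of those sums for which $\dim T\le4n$ and $c_T$ is consistent with $D$. If the target is $c_A$, we can select members inside $A$, so $P$ is nonempty. Conjecture $c_T$ for the $T\in P$ with the least $\xi_T$. This learner is consistent and set-driven.

Suppose a further example $(G,y)$ changes the pool from $P$ to $P'$, and let $Q=\{T\in P\mid c_T(G)\ne y\}$. If $y=0$, then $P'=P\setminus Q$. If $y=1$, every member of $P'$ has the form $T+U$ with $T\in P$ and $U\in G$. By (1), the members of $P\setminus Q$ then stay as they are. Each member of $Q$ disappears or is replaced by a single subspace of larger dimension. In both cases

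$$w(P')\le w(P)-\tfrac12w(Q),\qquad w(P\triangle P')\le\tfrac32w(Q).$$

A mind change requires the least $\xi_T$ over $P\cup P'$ to be attained in $P\triangle P'$. Its probability is therefore at most

$$\frac{3w(Q)}{2w(P)}\le3\Bigl(1-\frac{w(P')}{w(P)}\Bigr)\le3\ln\frac{w(P)}{w(P')}.$$

The first pool has weight at most $N2^{-3n}$, and every pool has weight at least $2^{-4n}$. As $N\le4^n$, the expected number of mind changes is at most $1+3\ln8^n\le8n$. ◀

The learner just described gives subspaces of all dimensions a chance to be chosen. We will see that an enumeration learner cannot do this: it has to react to the candidates of least dimension. The reason is the well-known expansion of the inclusion graphs between subspaces (see [8] for their spectra). We prove the form that we need. A *random $t$-span* is the span of $t$ independent uniform vectors.

▶ **Lemma 4.** *Let $s<t$, and let $\mathcal T$ be a set of subspaces that contains a random $t$-span with probability $p>0$. Then a random $s$-span is contained in a member of $\mathcal T$ with probability at least $1-1/(pq)$.*

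**Proof.** For a $t\times8n$ matrix $V$, let $f(V)$ be $1$ if the row span of $V$ is in $\mathcal T$, and $0$ otherwise. Let $\bar f$ be the average of $f$ over the last $t-s$ rows. Expand $f$ in the characters $V\mapsto\exp(2\pi i\operatorname{tr}(M^{\mathsf T}V)/q)$. Passing to $\bar f$ keeps exactly the terms in which the last $t-s$ rows of $M$ vanish.

The function $f$ is invariant under left multiplication by $\mathrm{GL}_t(\mathbb F_q)$, so $\hat f(M)$ is constant on each orbit. For $M\ne0$, the last row of a uniform member of its orbit is $uM$, where $u$ is a uniform nonzero row vector. This row vanishes with probability at most $(q^{t-1}-1)/(q^t-1)\le1/q$. Parseval's identity gives $\operatorname{Var}\bar f\le(\operatorname{Var}f)/q\le p/q$. Since $\bar f$ has mean $p$, Chebyshev's inequality gives $\Pr[\bar f=0]\le1/(pq)$. ◀

Let $F$ be any nonempty family of subspaces of dimension at most $4n$. Let $D(F)$ be the set of examples that are consistent with *all* $c_A\in\mathcal S_n$ for which $A$ contains a member of $F$. This is a sample for $\mathcal S_n$. Given $r$ satisfying (E1) and (E2), we write $r(F)$ for $r(D(F))$. Two properties follow.

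- **(F1)** If every member of $F'$ contains a member of $F$, then $D(F)\subseteq D(F')$, and so $r(F)\le r(F')$.
- **(F2)** If $F$ and $F'$ are arguments and each member of $F$ intersects each member of $F'$ trivially, then $r(F)\ne r(F')$.

For (F2), note that no $A$ with $\dim A\le4n$ contains members of both families. Hence $(F,1)\in D(F)$ and $(F,0)\in D(F')$.

▶ **Lemma 5.** *If $q$ is sufficiently large in terms of $n$, the following holds for every $r$ satisfying (E1) and (E2). Let $F=(T_1,\dots,T_k)$ with $k\le N$, where the $T_i$ are independent random $t_i$-spans and $3n\le t_i\le4n$. Let the indices be partitioned into $I_0$, $I_1$ and $J$, with $I_0,I_1$ nonempty. Suppose that $t_i=s$ on $I_0\cup I_1$ and $t_j>s$ on $J$. Let $F_b$ be the subfamily indexed by $I_b\cup J$. Then*

$$\Pr[r(F_0)=r(F)=r(F_1)]\le\tfrac13.$$

**Proof.** Put $\delta=q^{-1/2}$. Let $j\in J$, and condition on the members of $F_0$ other than $T_j$. For a subspace $T$ of dimension at most $t_j$, let $\rho(T)$ be the value of $r$ on $F_0$ with $T$ in place of $T_j$. Let $\rho_j$ be the least number such that a random $t_j$-span $T$ has $\rho(T)\le\rho_j$ with probability at least $\delta$. Note that $\rho_j$ does not depend on $T_j$. By minimality,

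$$\Pr[r(F_0)<\rho_j]\le\delta.$$

Pick $i\in I_1$. By Lemma 4, with probability at least $1-1/(\delta q)=1-\delta$, the subspace $T_i$ lies in some $T$ with $\rho(T)\le\rho_j$. In that case (F1) gives $r(F)\le\rho(T)$. Thus

$$\Pr[r(F)>\rho_j]\le\delta.$$

Let $E$ be the event that $r(F_0)=r(F)=r(F_1)$ and that $r(F)=\rho_j$ for all $j\in J$. By the last two inequalities, the probability in the lemma is at most $\Pr[E]+2N\delta$.

We view $E$ as an event in a product of $k$ spaces, the $i$th coordinate being the vectors that span $T_i$. For each $i$, the value $r(F)$ agrees on $E$ with a quantity that does not depend on coordinate $i$. This quantity is $r(F_1)$ for $i\in I_0$, it is $r(F_0)$ for $i\in I_1$, and it is $\rho_i$ for $i\in J$. So two points of $E$ that differ in one coordinate have the same value $r(F)$.

Let $F'$ be an independent copy of $F$. If all mixtures of the two lie in $E$, we can change one coordinate at a time and obtain $r(F)=r(F')$. By the box inequality,

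$$\Pr[r(F)=r(F')]\ge\Pr[E]^{2^N}.$$

On the other hand, at most $8n$ uniform vectors are linearly dependent with probability at most $1/(q-1)$. Apply this to each pair among the $2k$ spanning tuples. With probability at least $1-2N^2/(q-1)$, the hypothesis of (F2) holds, and then $r(F)\ne r(F')$. The probability in the lemma is therefore at most

$$\Bigl(\frac{2N^2}{q-1}\Bigr)^{2^{-N}}+\frac{2N}{\sqrt q}.$$

This bound does not depend on $r$ and tends to $0$ as $q$ grows. ◀

**Proof of Theorem 3, (2).** We describe a random data sequence. For $j=1,\dots,n$, let group $j$ consist of $2^n$ random $(3n+j)$-spans, all independent. Start with the family $F$ of all $N$ of them, and process the groups in increasing order.

To process a group, repeat the following *halving* $n$ times: divide the remaining indices of the group into a first and a second half, and discard one half according to a fair coin. Afterwards discard the group's last member, unless it is group $n$.

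At the start and after each change of $F$, present the examples of $D(F)$ not yet shown. By (F1) these samples increase. All of them are consistent with $c_A$, where $A$ is the final survivor.

Fix one outcome of the learner, with its function $r$. Consider a halving and condition on the earlier coins. The current family is distributed as in Lemma 5, with $I_0,I_1$ the two halves and $J$ the later groups. With probability at least $2/3$, at least one of the two choices changes $r$. So the halving causes a mind change with probability at least $1/3$.

There are $n^2$ halvings, which gives $n^2/3$ mind changes in expectation. This remains true after averaging over the outcomes of the learner. Hence some fixed data sequence gives the same bound. ◀

Our matching upper bound concerns finite classes. The next theorem shows that, with lists indexed by $\mathbb N$, it cannot be extended to infinite ones.

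▶ **Theorem 6.** *For every $d\ge1$ there is a uniformly computable class of Littlestone dimension at most $d$ on which no consistent set-driven probabilistic learner that learns by enumeration has an expected mind change bound below $2^d-2$.*

**Proof.** Let $k=2^d-1$. The arguments are the nonempty sets $x\subseteq\mathbb N$ with $|x|\le k$. For $a\in\mathbb N$ let $c_a(x)=1$ iff $a\in x$. Predicting $0$ until the first mistake, and then following the majority of the consistent $c_a$, costs at most $1+\lfloor\log_2k\rfloor=d$ mistakes.

For an argument $B$, let $D(B)$ consist of the examples $(x,y)$ with $\max x\le\max B$ and $c_a(x)=y$ for all $a\in B$. If $\max B<\min B'$, then $D(B)$ and $D(B')$ give the argument $B$ different labels. Deleting the elements of $B$ in increasing order, until one is left, yields an increasing chain of samples.

Take a learner as in the statement with a finite expected bound, and let $\varepsilon>0$. Along a fixed presentation of all examples of $c_a$, the value of $r$ is almost surely eventually constant. By (E1) there is $R_a$ such that, with probability at least $1-\varepsilon$, we have $r\le R_a$ on all samples consistent with $c_a$.

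We claim that for $1\le j\le k$ there are sets $B$ of size $j$, with arbitrarily large minimum, along whose chain $r$ increases at least $(j-1)(1-2\varepsilon)$ times in expectation. This is trivial for $j=1$. For the step, take any $a$. Take $m\ge(R_a+1)/\varepsilon$ such sets $B_1,\dots,B_m$ of size $j$, each lying entirely above $a$ and above the previous ones. By (E2), the values $r(D(B_i))$ are pairwise different. So for some $i$ we have $\Pr[r(D(B_i))\le R_a]\le\varepsilon$. Then $r(D(\{a\}\cup B_i))<r(D(B_i))$ with probability at least $1-2\varepsilon$. This proves the claim. Now take $j=k$ and let $\varepsilon\to0$. ◀

## 4 The Power of Gold's Rule

We now turn to positive results, all of which use Gold's learner.

▶ **Theorem 7.** *Let $\mathcal S$ be a finite class with $\operatorname{Ldim}(\mathcal S)\le d$, where $d\ge1$. There is a random finite list for $\mathcal S$ along which Gold's learner makes at most $450d^2$ expected mind changes.*

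The list will consist of $O(d)$ levels, each shuffled uniformly. For every sample, only $2^{O(d)}$ functions on the highest surviving level will be consistent. To define the levels we need a learner that tolerates wrong labels. Its construction is the standard one with weighted copies (see Auer and Long [2]).

A *run* of a learner is a finite sequence of examples on each of which the learner makes a mistake. A run need not be consistent with any function. Let $\operatorname{err}(f,\sigma)$ be the number of terms $(x,y)$ of $\sigma$ with $f(x)\ne y$.

▶ **Lemma 8.** *If $\operatorname{Ldim}(\mathcal S)\le d$, there is a learner $h^*$ such that $|\sigma|\le5(d+\operatorname{err}(c,\sigma))$ for every run $\sigma$ of $h^*$ and every $c\in\mathcal S$.*

**Proof.** Let $h$ make at most $d$ mistakes on $\mathcal S$. The learner $h^*$ keeps a weighted multiset of sequences $\tau$, initially just $\emptyset$ with weight $1$. It conjectures the weighted majority of the functions $h(\tau)$, breaking ties by $0$. After a mistake on $(x,y)$, it replaces each $\tau$ with $h(\tau)(x)\ne y$ by the two sequences $\tau$ and $\tau(x,y)$. Each receives a quarter of the old weight. Every mistake multiplies the total weight by at most $3/4$.

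Given $c$, follow the branch that, at each split, appends the example iff it is consistent with $c$. This branch appends at most $d$ times, since it builds a run of $h$ consistent with $c$. It declines at most $\operatorname{err}(c,\sigma)$ times. Hence $4^{-d-\operatorname{err}(c,\sigma)}\le(3/4)^{|\sigma|}$. The lemma follows from $(4/3)^5>4$. ◀

▶ **Definition 9.** Let $L=10d$. For $\ell\in\mathbb N$, let $\mathcal F_\ell$ be the set of all functions $f$ such that, for every run $\sigma$ of $h^*$,

$$10\operatorname{err}(f,\sigma)\ \ge\ \Bigl(2-\frac\ell L\Bigr)|\sigma|-(L-\ell).\tag{2}$$

The *level* of a function in $\bigcup_\ell\mathcal F_\ell$ is the largest $\ell$ for which it belongs to $\mathcal F_\ell$.

The empty run shows that $\mathcal F_\ell$ is empty for $\ell>L$, so levels are well defined. Lemma 8 gives $\mathcal S\subseteq\mathcal F_0$. A run consistent with a member of $\mathcal F_\ell$ has length at most $L$, so $\operatorname{Ldim}(\mathcal F_\ell)\le L$ by Fact 1.

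▶ **Lemma 10.** *Let $K=(20L)^L/L!$. If more than $K$ members of $\mathcal F_\ell$ are consistent with a set $D$ of examples, then so is a member of $\mathcal F_{\ell'}$ for some $\ell'>\ell$.*

**Proof.** Let $\mathcal A$ be a finite set of more than $K$ such functions, and put $a(g)=(20L)^g/g!$. Take the least $g$ for which some $\mathcal B\subseteq\mathcal A$ has $\operatorname{Ldim}(\mathcal B)\le g$ and $|\mathcal B|>a(g)$, and fix such a $\mathcal B$. The set $\mathcal A$ itself shows that $g\le L$. Two different functions already have dimension $1$, so $g\ge1$. By minimality,

$$\text{every subset of }\mathcal A\text{ with more than }a(g-1)\text{ members has dimension at least }g.\tag{3}$$

Put $\varepsilon=g/(20L)\le1/20$. Then $a(g-1)=\varepsilon a(g)<\varepsilon|\mathcal B|$.

Let $u$ be the pointwise majority of $\mathcal B$. It is consistent with $D$. At each argument, fewer than $\varepsilon|\mathcal B|$ members of $\mathcal B$ disagree with $u$. Otherwise (3) would apply to both sides and give $\operatorname{Ldim}(\mathcal B)>g$.

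We show that $u\in\mathcal F_{\ell+g}$. Let $\sigma$ be a run of $h^*$ of length $m$. By Markov's inequality, at least half of the members of $\mathcal B$ disagree with $u$ at no more than $2\varepsilon m$ positions of $\sigma$. By (3), these members form a class of dimension at least $g$. By Fact 1, we can extend $\sigma$ to a run $\sigma'$ of length $m+g$ whose new terms are consistent with one such member $f$. Then $\operatorname{err}(f,\sigma')\le\operatorname{err}(u,\sigma)+2\varepsilon m$. Applying (2) to $f$ and $\sigma'$, and using $\ell\le L$, we get

$$10\operatorname{err}(u,\sigma)+\frac gL\,m\ \ge\ \Bigl(2-\frac\ell L\Bigr)(m+g)-(L-\ell)\ \ge\ \Bigl(2-\frac\ell L\Bigr)m-(L-\ell-g).$$

This is (2) for $u$, with $\ell+g$ in place of $\ell$. ◀

**Proof of Theorem 7.** Identify two arguments if every member of $\mathcal S$ takes the same value on both. We may thus assume that $X$ is finite. List all functions that have a level, in order of decreasing level, with a uniformly random order inside each level.

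Fix a data sequence $\sigma$ for $\mathcal S$. Let $\ell_i$ be the highest level of a function consistent with $\sigma[i]$, and let $P_i$ be the set of consistent functions of that level. Neither depends on the shuffle. The $\ell_i$ do not increase, and $1\le|P_i|\le K$ by Lemma 10. The conjecture on $\sigma[i]$ is uniform on $P_i$.

The level drops in at most $L$ steps. In every other step $P_{i+1}\subseteq P_i$, and a mind change has probability

$$1-\frac{|P_{i+1}|}{|P_i|}\le\ln\frac{|P_i|}{|P_{i+1}|}.$$

On each level these terms sum to at most $\ln K\le L\ln(20e)\le4L$. The total is at most $L+4L(L+1)=400d^2+50d\le450d^2$. ◀

By Fact 1, $\operatorname{Ldim}(\mathcal S_n)\le16n$. Together with Theorems 3 and 7 this gives our main conclusion.

▶ **Corollary 11.** *In the worst case over finite classes of Littlestone dimension at most $d$, the optimal expected mind change bound is $\Theta(d^2)$, both for Gold's learner along a random list and for consistent set-driven probabilistic learners that learn by enumeration.*

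*Moreover, if any probabilistic learner makes at most $b$ expected mistakes on a finite class, then Gold's learner along a suitable random list makes at most $1800b^2$.*

The result carries over to Bayesian learning. For finite $X$, a *prior for* $\mathcal S$ is a distribution on $\{0,1\}^X$ that is positive on every member of $\mathcal S$. *Posterior sampling*, also called the Gibbs algorithm [13], predicts with a function drawn from the prior conditioned on the data.

▶ **Corollary 12.** *Every class of Littlestone dimension at most $d\ge1$ on a finite set of arguments has a prior under which posterior sampling makes at most $450d^2+1$ expected mistakes. Under every prior for $\mathcal S_n$, it makes at least $n^2/3$ expected mistakes on some data sequence.*

**Proof.** For the upper bound, give each function of level $\ell$ a weight proportional to $\Lambda^\ell$. As $\Lambda\to\infty$, the posterior after $\sigma[i]$ tends to the uniform distribution on $P_i$. Repeated examples cause no mistakes, and there are finitely many data sequences without repetitions. So a large $\Lambda$ suffices.

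For the lower bound, sort the support of a given prior by independent exponential variables whose rates are the prior probabilities. The first consistent entry of this random list is distributed according to the posterior. By linearity of expectation, Gold's learner and posterior sampling make the same expected number of mistakes on every data sequence. Now apply Theorem 3. ◀

In particular, under the prior from the first part, the deterministic weighted vote of the consistent functions, in the style of [3], makes $O(d^2)$ mistakes. Whenever the vote errs, posterior sampling errs with probability at least $1/2$.

### 4.1 Computable Lists for Infinite Classes

We return to Gold's setting of uniformly computable classes, with $X=\mathbb N$. The construction above is not effective there, because the choice of $\mathcal B$ in Lemma 10 depends on all arguments. An entry of a computable list must fix each of its values after a finite amount of work.

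▶ **Theorem 13.** *For every $d\ge1$ there is a number $b(d)$ with the following property. Let $\mathcal S=\{c_0,c_1,\dots\}$ be uniformly computable. Let $h$ be a partial computable learner that outputs programs for total $\{0,1\}$-valued functions on all data sequences for $\mathcal S$, and that makes at most $d$ mistakes on $\mathcal S$. Then there is a uniformly computable list for $\mathcal S$ along which Gold's learner makes at most $b(d)$ mistakes.*

Fix $\mathcal S$, $h$ and $d$, and put $\kappa=2^{d+1}\ge d+2$. From now on, runs are runs of $h$. Let $\mathcal K$ be the class of all functions that, on each set of at most $d+1$ arguments, agree with some member of $\mathcal S$. For $f\in\mathcal K$, let $m(f)$ be the greatest length of a run consistent with $f$. Then $m(f)\le d$, and $h$ outputs total functions on all such runs. Also $\operatorname{Ldim}(\mathcal K)\le d$.

▶ **Definition 14.** Let $(f_i)_{i\in I}$ be a finite tuple from $\mathcal K$, possibly with repetitions, and let $u$ be a function. The *basic sets* are the singletons of $I$ and the sets $E_x=\{i\in I\mid f_i(x)\ne u(x)\}$. We call $u$ a *$k$-limit* of the tuple iff $I$ cannot be covered by at most $k$ basic sets.

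▶ **Lemma 15.** *Let $u$ be a $\kappa$-limit of $(f_i)_{i\in I}$. Then $u\in\mathcal K$, and $u$ is consistent with every example with which all $f_i$ are consistent. If $m(f_i)\le t\le d$ for all $i$, then $m(u)<t$, or $u=f_i$ for at least two indices $i$.*

**Proof.** On any $d+1$ arguments, $u$ agrees with $f_i$ for at least two indices. This gives the first two claims. Suppose a run $\sigma$ of length $t$ is consistent with $u$. Every $f_i$ consistent with $\sigma$ equals the function $h(\sigma)$, since otherwise the run could be extended. For each $x$, two of these $f_i$ agree with $u$ at $x$. So $u$ equals $h(\sigma)$ as well. ◀

The next lemma computes a limit one value at a time.

▶ **Lemma 16.** *For every $k\ge1$ there is $K(k)>k$ such that, from programs for any $K(k)$ members of $\mathcal K$, one can compute a program for a $k$-limit of them. The number $K(k)$ depends only on $k$ and $d$.*

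**Proof.** Put $k_{d+1}=k$ and $k_j=(k_{j+1}+1)^{d+1}$ for $j=d,\dots,0$. Let $K(k)=k_0+1$. For $W\subseteq I$, let $\operatorname{cov}_x(W)$ be the least number of singletons and sets $E_{x'}$ with $x'<x$ that cover $W$. This is monotone and subadditive in $W$. It can be computed once $u(0),\dots,u(x-1)$ are known.

We keep a run $\sigma$, initially empty, and the set $Y$ of indices $i$ with $f_i$ consistent with $\sigma$. To define $u(x)$, let

$$Z=\{i\in Y\mid f_i(x)\ne h(\sigma)(x)\}.$$

If $\operatorname{cov}_x(Z)\le k_{|\sigma|+1}$, put $u(x)=h(\sigma)(x)$. Otherwise put $u(x)=1-h(\sigma)(x)$ and append $(x,u(x))$ to $\sigma$, so that $Y$ becomes $Z$. The set $Y$ stays nonempty. Hence $|\sigma|\le d$ throughout, and every step terminates.

Let $\sigma$ and $Y$ now denote the final values. Let $s$ be the first argument after the last change of $\sigma$, or $0$ if there was none. Put $l=k_{|\sigma|+1}\ge k$. Then

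$$\operatorname{cov}_s(Y)>k_{|\sigma|}=(l+1)^{d+1}.$$

For $s=0$ this is the choice of $K(k)$. For $s>0$ it follows from the rule for appending, because $E_{s-1}$ is disjoint from $Y$. Moreover, $\operatorname{cov}_x(Y\cap E_x)\le l$ for all $x\ge s$.

Suppose that $l$ basic sets cover $Y$. We show by induction on $g$ that if $W\subseteq Y$ has $\operatorname{cov}_s(W)>(l+1)^g$, then $\{f_i\mid i\in W\}$ has dimension at least $g$. For $g=0$ this says that $W$ is nonempty.

Let $\operatorname{cov}_s(W)>(l+1)^{g+1}$. One of the $l$ covering sets $E$ has $\operatorname{cov}_s(W\cap E)>(l+1)^g$. Any basic set with this property is some $E_x$ with $x\ge s$, since all other basic sets have $\operatorname{cov}_s$ at most $1$. Take the least such $x$. The set $W\cap E_x$ is covered by $l$ singletons and sets $E_{x'}$ with $x'<x$. By the choice of $x$,

$$\operatorname{cov}_s(W\cap E_x)\le l(l+1)^g,\qquad\text{and so}\qquad\operatorname{cov}_s(W\setminus E_x)>(l+1)^g.$$

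The induction hypothesis applies to both $W\cap E_x$ and $W\setminus E_x$, and $x$ separates them. This completes the induction.

For $W=Y$ we obtain $\operatorname{Ldim}(\mathcal K)\ge d+1$, a contradiction. So $l\ge k$ basic sets cannot cover $I$. ◀

We cannot decide whether two entries of a list are the same function. The following lemma will make such repetitions harmless.

▶ **Lemma 17.** *If $u$ is an $(M^\kappa+M)$-limit of a tuple from $\mathcal K$, then some subtuple of length $M$ has no $\kappa$-limit other than $u$.*

**Proof.** Choose $M$ different indices one after another. Whenever a nonempty set $J$ of fewer than $\kappa$ chosen indices lies in some $E_x$, fix one such argument $x_J$. Do this as soon as the last element of $J$ has been chosen, and choose all later indices outside $E_{x_J}$. There are at most $M^\kappa$ sets $J$, so the choices are always possible.

Suppose some $E_x$ contains $\kappa$ chosen indices $i_1,\dots,i_\kappa$, in order of choice. For each $1\le a<\kappa$, the argument $x_{\{i_1,\dots,i_a\}}$ separates $f_{i_1},\dots,f_{i_a}$ from $f_{i_{a+1}},\dots,f_{i_\kappa}$. Repeated bisection shows that these $2^{d+1}$ functions have dimension at least $d+1$, which is impossible.

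So each $E_x$ contains fewer than $\kappa$ chosen indices. If $u'(x)\ne u(x)$, the chosen indices are covered by $\{i\mid f_i(x)\ne u'(x)\}$ and fewer than $\kappa$ singletons. Hence $u'$ is not a $\kappa$-limit of the subtuple. ◀

**Proof of Theorem 13.** Define increasing sequences by

$$p_0=\kappa,\qquad K_j=K(p_j),\qquad p_{j+1}=(d+1)(K_j^\kappa+K_j+1).$$

Each entry of the list will have a *rank* in $\{0,\dots,d\}$. The procedure $\operatorname{Add}(f,j)$ first appends $f$ as an entry of rank $j$. If $j<d$, it then goes through all sets of $K_j$ entries of rank $j$ that contain the new entry. For each set it computes a program for a $p_j$-limit $u$ by Lemma 16 and calls $\operatorname{Add}(u,j+1)$.

We call $\operatorname{Add}(c_0,0),\operatorname{Add}(c_1,0),\dots$ in turn. Every call terminates, and all entries belong to $\mathcal K$ by Lemma 15. We obtain a uniformly computable list for $\mathcal S$ with the following property.

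**(∗)** For $j<d$, the computed limit of any $K_j$ entries of rank $j$ is listed before every entry of rank at most $j$ that follows all of them.

*Claim 1. If an entry of rank $j$ is the first occurrence of its function $f$, then $m(f)\le d-j$.*

We use induction along the list. Rank $0$ is clear. Let $u$ be a first occurrence of rank $j+1$, obtained as a $p_j$-limit of entries $(f_i)_{i\in I}$. Then $u$ differs from every $f_i$.

Let $a_i$ be the minimum of $j$ and the rank of the first occurrence of $f_i$. By induction $m(f_i)\le d-a_i$. The sets $I_a=\{i\mid a_i=a\}$ partition $I$ into at most $j+1$ parts. So $u$ is a $p$-limit of the subtuple indexed by some $I_a$, where $p=\lfloor p_j/(j+1)\rfloor\ge\kappa$. If $a=j$, Lemma 15 gives $m(u)\le d-j-1$, as required.

Suppose $a<j$. Pass to the set of first occurrences of the functions $f_i$ with $i\in I_a$. These are entries of rank $a$, and $u$ is a $p$-limit of them too. Indeed, all copies of one $f_i$ lie in a common set $E_x$, so a cover of the new tuple gives a cover of the old one of the same size.

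Let $z$ be the last entry of rank $a$ before $u$, and remove it from this set if it is present. Then $u$ is still a $(p-1)$-limit, and $p-1\ge K_a^\kappa+K_a$. By Lemma 17, there are $K_a$ entries of rank $a$ before $z$ whose computed limit must be $u$. By (∗), the function $u$ occurs before $z$. This contradicts the choice of $u$ and proves the claim.

Now fix a data sequence for $\mathcal S$ and a rank $j$. Let $g_1,\dots,g_M$ be the different entries of rank $j$ that Gold's learner conjectures, in order. Let $D_1\subseteq\dots\subseteq D_M$ be the samples on which it first conjectures them. Every $g_a$ is a first occurrence, and every entry before $g_a$ is inconsistent with $D_a$. Put $w_j=1$ and $w_{i+1}=K_iw_i$ for $j\le i<d$.

*Claim 2. If $j\le i\le d$ and $1\le a\le M-w_i$, then some entry $f$ of rank $i$, listed before $g_{a+w_i}$, is consistent with $D_a$ and has $m(f)\le d-i$.*

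For $i=j$ take $g_a$ and use Claim 1. For the step from $i$ to $i+1$, apply the induction hypothesis to $a'=a,\ a+w_i,\ \dots,\ a+(K_i-1)w_i$. This gives $K_i$ entries of rank $i$, all consistent with $D_a$ and listed before $g_{a+w_{i+1}}$. Their functions are pairwise different: the entry for $a'$ is inconsistent with $D_{a'+w_i}$, while the entries for larger values are consistent with it. By Lemma 15 and (∗), their computed limit is as required. This proves the claim.

If $M>2w_d$, apply Claim 2 with $i=d$ to $a=1$ and to $a=1+w_d$. As before, this gives two different functions with $m=0$. But any such function equals $h(\emptyset)$. Hence $M\le2w_d$. Summing over the ranks, we may take $b(d)=2(d+1)K_0\cdots K_{d-1}$. ◀

Since $K(k)\le(k+1)^{(d+2)^{d+1}}$, the proof gives $\log\log b(d)=O(d^2\log d)$.

Assos et al. [1] and Kozachinskiy and Steifer [15] gave mistake-bounded learners that access a class only through a search for consistent members. In particular, a uniformly computable class of Littlestone dimension $d$ has a partial computable learner, defined on all its data sequences, that makes $O(256^d)$ mistakes [15]. Some effectivity assumption on the class is needed for such a result [7]. Combining this learner with Theorem 13, and using Fact 1 for the converse, we obtain Wiehagen's Thesis for finite mistake bounds in Gold's setting.

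▶ **Corollary 18.** *For a uniformly computable class $\mathcal S$ of $\{0,1\}$-valued functions, presented in arbitrary order, the following are equivalent.*

1. *Some learner, computable or not, has a finite mistake bound on $\mathcal S$.*
2. *$\mathcal S$ has finite Littlestone dimension.*
3. *Gold's learner has a finite mistake bound on $\mathcal S$ along some uniformly computable list.*
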